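# WHEN CAN A FEATURE CROSS BEAT EVERY MAIN-EFFECT REPAIR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much data is needed to show that a feature cross achieves something main effects cannot? A certified gain over a trained checkpoint leaves this open, because a main-effect repair might gain more. We determine, up to constants, the minimax sample size for fitting and certifying an update that beats every bounded repair in a reference space. The setting is logistic loss, a bounded checkpoint, and i.i.d. data on $K$ cells. The result covers every linear reference space, of dimension $d$, and any amount of unlabeled data. It requires that $d+\log(1/\delta)$ be at most a small fraction of $K$, where $\delta$ is the error level, and that the residual signal $\Delta$ be below a constant. Each reference parameter turns out to cost as much as one nat of confidence. For two fields with $q$ levels, fixed $\delta$, and no unlabeled data, beating all bounded main-effect repairs takes $\Theta(q^{3/2}/\Delta)$ observations if the fields are independent. It takes $\Theta(\min\{q^{5/3}/\Delta^{4/3},\,q^{7/4}/\Delta\})$ if they may be dependent. Yet $O(q^{3/2}/\Delta)$ observations always suffice to refute the main-effect model. Over a polynomial range of sample sizes, that model can therefore be reliably rejected although, in the worst case, no learner predicts as well as its best member.

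## 1 INTRODUCTION

Anonymous (2026) calls a feature cross *discoverable* when finite data suffice to fit an update to a trained checkpoint and certify that it lowers risk. That paper proves a sufficient condition for fitting in a fixed-design Gaussian model and gives a held-out certificate, CrossAudit. Its experiments raise a further question. Certified pair tables often owe their gain to lower-order structure, and the residualized pairs that were tested are never certified. When can any method certify a gain that is out of reach of the main effects?

We answer this in the minimax sense, for logistic loss and a bounded checkpoint. The comparator is the best bounded repair in a $d$-dimensional reference space, chosen with knowledge of the population. It leaves residual signal of squared norm at least $\Delta$ on a table of $K$ cells. The method receives $n$ labeled and $m$ unlabeled i.i.d. observations and may use them in any way.

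Suppose that $\Delta$ and $(d+\log(1/\delta))/K$ are below a small constant. We prove that certification at level $\delta\le 1/10$, with power $3/4$, is possible exactly when, up to constants,

$$
n\Delta\ \gtrsim\ \sqrt{\lambda K\,\bigl(d+\log(1/\delta)\bigr)},
\qquad
\lambda=\max\Bigl\{1,\ \frac{K\min(n+m,K)}{(n+m)^2\Delta^2}\Bigr\}.
\tag{1}
$$

The term $d$ appears because the learner must estimate a repair that the comparator gets for free. The factor $\lambda$ appears because the learner does not know how often each cell will recur. Table 1 gives the resulting rates for a pair cross.

**Table 1:** Labeled sample sizes for two fields with $q$ levels each. Here $q$ is large, $\Delta$ is below a constant, $\delta=1/10$, and $m=0$. In each row, $\Delta$ is the signal left by that row's comparator.

| Goal | Independent fields | Arbitrary fields |
|---|---|---|
| Certify a gain over the checkpoint | $\Theta(q/\Delta)$ | $\Theta(\min\{q^{4/3}/\Delta^{4/3},\,q^{3/2}/\Delta\})$ |
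| Refute the main-effect model | $O(q^{3/2}/\Delta)$ | $O(q^{3/2}/\Delta)$ |
| Certify a gain over every bounded main-effect repair | $\Theta(q^{3/2}/\Delta)$ | $\Theta(\min\{q^{5/3}/\Delta^{4/3},\,q^{7/4}/\Delta\})$ |

The lower bounds in the last row apply even to learners that issue no certificate. The upper bounds are attained by CrossAudit with cell-specific ridge penalties and one extra term in its confidence bound.

**Related work.** The first row of Table 1 has the known exponents of identity testing (Paninski, 2008) and Hellinger closeness testing (Diakonikolas & Kane, 2016; Daskalakis et al., 2018). Diakonikolas et al. (2021) determine how closeness testing in total variation depends on $\delta$ and on unequal sample sizes. Gerber et al. (2023) attain optimal testing rates by fitting a classifier and validating it, and theirs is the closest earlier result. None of these problems requires a predictor to outperform a reference class.

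We borrow three devices from that literature: random signs (Paninski, 2008), frequent uninformative cells that conceal rare informative ones (Batu et al., 2013; Diakonikolas & Kane, 2016), and weighting by add-one counts (Diakonikolas & Kane, 2016; Svetlichnyy, 2026).

Excess-risk bounds control how far a learner falls short of the best model in a class (Bartlett et al., 2005; Mourtada & Gaïffas, 2022). We ask when the excess risk can be made negative. Müller et al. (2025) study lower confidence bounds on the best risk in a class, and Kong & Valiant (2018) estimate that risk from too few samples to approach it. Nuisance dimension is known to reduce the power of the split likelihood ratio test (Tse & Davison, 2022), which concerns one procedure rather than all learners. For $\lambda=1$, the scale $\sqrt{Kd}$ is what Gaussian shrinkage theory suggests (Pinsker, 1980). To our knowledge, the frontier (1) for arbitrary reference spaces, the last row of Table 1, and its separation from the second row are new.

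## 2 A REFERENCE VIEW OF FEATURE CROSSES

Let $\mathcal X$ be the set of $K$ joint states of the crossed fields. A distribution $P$ on $\mathcal X\times\{0,1\}$ has cell probabilities $p(x)$ and label probabilities $\eta(x)$. Write

$$
\ell(u,y)=\log(1+e^u)-yu,\qquad \sigma(u)=\frac1{1+e^{-u}},\qquad R(v)=\mathbb E\,\ell(v(X),Y).
$$

Unmarked norms and inner products are those of $L^2(p)$.

Fix $B\ge1$, a checkpoint $f$ with $\|f\|_\infty\le B$, and a linear reference space $\mathcal V\subseteq\mathbb R^{\mathcal X}$ of dimension $d\ge0$. The reference repairs are $\mathcal G=\{g\in\mathcal V:\|g\|_\infty\le B\}$. Let $g^*$ minimize $R(f+g)$ over $\mathcal G$. Define the *advantage* of an update $z$, the residual, and the signal by

$$
\operatorname{Adv}(z)=R(f+g^*)-R(f+z),\qquad h^*=\eta-\sigma(f+g^*),\qquad S(P)=\|h^*\|^2 .
$$

Positive advantage means that $z$ beats every reference repair. When $d=0$, advantage is gain over the checkpoint.

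Let $I=[-2B-1,2B+1]$ and $\kappa=\frac12\min_I\sigma'$. Unless stated otherwise, positive constants $c,C$ depend only on $B$ and may change from line to line.

**Lemma 2.1 (Quadratic gain bounds).** *If $Y\sim\mathrm{Bernoulli}(\eta)$ with $\eta\in[0,1]$, then*

$$
\mathbb E[\ell(u,Y)-\ell(u+w,Y)]=(\eta-\sigma(u))\,w-\rho,
$$

*where $\rho\le w^2/8$ always, and $\rho\ge\kappa w^2$ when $u,u+w\in I$. Consequently,*

$$
R(f+g)-R(f+g^*)\ge\kappa\|g-g^*\|^2\quad(g\in\mathcal G),
\qquad
2S(P)\le\sup_z\operatorname{Adv}(z)\le \frac{S(P)}{2\kappa}.
$$

Thus $g^*$ is unique almost surely, and $S(P)$ measures the advantage available with unlimited data.

A *learner* is any possibly randomized rule that maps $n$ labeled and $m$ unlabeled independent observations from $P$ to an update. An *audit* may instead return null. Both may depend on $f,\mathcal V,\Delta$ and $\delta$.

**Definition 2.2 (Validity and discovery).** An audit is *$\delta$-valid* if, for every $P$, it returns an update with nonpositive advantage with probability at most $\delta$. It *discovers at strength $\Delta$* if it returns an update with probability at least $3/4$ whenever $S(P)\ge\Delta$.

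For $\mathcal X=[q]^k$, an *ANOVA space* is a sum of spaces of tables, each indexed by a subset of the $k$ fields. We include the empty sum $\{0\}$. The main effects form an ANOVA space with $d=1+k(q-1)$.

## 3 DISCOVERABILITY BALANCES ATTAINABLE GAIN AND REFERENCE COST

For $0<\Delta\le1$ and $M=n+m$, define

$$
\lambda=\lambda(M)=\max\Bigl\{1,\frac{K\min(M,K)}{M^2\Delta^2}\Bigr\},\qquad
\Gamma=\min\Bigl\{\Delta,\frac{n\Delta^2}{\lambda K}\Bigr\},\qquad
\Gamma^\circ=\min\Bigl\{\Delta,\frac{n\Delta^2}{K}\Bigr\}.
$$

We have $\lambda=1$ exactly when $M\ge K/\Delta$. Changing $n$, $M$ or $\Delta$ by a constant factor changes these quantities by at most a constant factor.

**Theorem 3.1 (Necessary and sufficient frontier).** *There are $c,C>0$, depending only on $B$, such that the following hold for every $f$ and $\mathcal V$ as above. Let $0<\delta\le1/10$ and $L=d+\log(1/\delta)$.*

1. *If $n\Gamma\ge CL$, some $\delta$-valid audit discovers at strength $\Delta$.*
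2. *If $L\le cK$, $\Delta\le c$ and $n\Gamma\le cL$, no $\delta$-valid audit does.*

*Suppose further that $\mathcal X=[q]^k$ with $k\ge2$, that $\mathcal V$ is an ANOVA space, and that discovery is required only when the fields are independent, with unknown marginals. Then both statements hold with $\Gamma^\circ$ in place of $\Gamma$, and with $C$ depending also on $k$.*

Up to constants, the reference space enters only through its dimension.

**Corollary 3.2 (Labeled sample complexity).** *Let $\delta\le1/10$, $L\le cK$ and $\Delta\le c$. With $m=0$, the smallest $n$ that permits $\delta$-valid discovery is of order*

$$
\min\Bigl\{\frac{K^{2/3}L^{1/3}}{\Delta^{4/3}},\ \frac{K^{3/4}L^{1/4}}{\Delta}\Bigr\}.
$$

*It is of order $\sqrt{KL}/\Delta$ if $m\ge K/\Delta$, and also in the independent-field setting of Theorem 3.1.*

For comparison, apply Theorem 3.2 of Anonymous (2026) to a rank-$K$ projection that contains the signal, with search cost $L_T\le K$ and step size $\sqrt{L_T/K}$. It guarantees positive gain once the total signal-to-noise ratio, the analogue of $n\Delta$, exceeds a multiple of $\sqrt{KL_T}$. That result concerns a fixed design and gain over the checkpoint. Within the range of Theorem 3.1, the corresponding scale $\sqrt{K\log(1/\delta)}$ cannot be improved for population certificates. It is attainable only when $\lambda=O(1)$ and $d=O(\log(1/\delta))$, or under extra structure such as independent fields, which removes $\lambda$.

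## 4 WHY THE BEST REFERENCE REPAIR IS HARD TO BEAT

The dependence on $d$ comes from fitting, so a better confidence bound cannot remove it.

**Theorem 4.1 (Limit on the advantage of any learner).** *Suppose that $d+1\le cK$, $\Delta\le c$ and $n\ge1$. If $d\ge1$, suppose also that $n\ge2d\log(12K/d)$. For every learner there is a distribution with $S(P)\ge\Delta$ under which its output satisfies*

$$
\operatorname{Adv}(z)\le C\Bigl(\Gamma+\frac1n\Bigr)-c\,\frac dn
$$

*with probability at least $0.9$. If $\mathcal V$ is an ANOVA space, the same bound with $\Gamma^\circ$ in place of $\Gamma$ holds for a distribution with uniform covariates.*

The construction divides the cells into two blocks. On the first, the labels follow a random reference repair exactly, and every learner loses order $d/n$ by estimating it. An optimal experimental design and a conditioned Gaussian prior make this work for an arbitrary space $\mathcal V$.

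The second block carries the interaction. When $M<K/\Delta$, its informative cells have mass of order $\Delta/K$. They are mixed with uninformative cells of the larger mass $1/M$. A cell seen once may be of either kind. Informally, the informative cells account for only a $1/\lambda$ share of the future observations in such cells. The learner must shrink its updates accordingly, and its gain falls from $n\Delta^2/K$ to $n\Delta^2/(\lambda K)$.

## 5 CERTIFYING AN ADVANTAGE OVER THE REFERENCE SPACE

### 5.1 Protocol

Let $n\ge8$. Take four disjoint labeled splits $D_1,\dots,D_4$ of size $n_1=\lfloor n/4\rfloor$, and put $n_2=n_1/2$.

**Reference fit.** Let $\hat g$ minimize the empirical risk of $f+g$ over $\mathcal G$ on $D_1$. Define the score $s=Y-\sigma(f(X)+\hat g(X))$.

**Ridge penalties.** Pool the covariates of $D_2$ with the unlabeled data, and let $M_1=\min\{(n_1+m)/2,\,K/\Delta\}$. Keep the first $\mathrm{Poisson}(M_1)$ observations, and let $U_x$ be their cell counts. Set

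$$
r_x=\lambda(M_1)\,(1+U_x).\tag{2}
$$

For independent fields, let $U_{t,j}$ count level $j$ of field $t$ in $D_2$, and use instead

$$
r_x=1+\frac K\Delta\,\hat p(x),\qquad \hat p(x)=\prod_{t=1}^k\frac{1+U_{t,x_t}}{n_1}.\tag{3}
$$

**Table fit.** Keep the first $\mathrm{Poisson}(n_2)$ observations of $D_3$, with cell counts $N_x$. Using these observations, set

$$
u(x)=\frac{\sum_{i:X_i=x}s_i}{N_x+r_x},\qquad z=\hat g+\gamma u .
$$

Here $\gamma\in(0,1]$ is a small constant fixed in Appendix B.4. If a Poisson draw exceeds the available data, set $u=0$.

**Validation.** Let $\overline W$ and $\widehat V$ be the mean and unbiased variance on $D_4$ of the exact gains

$$
W=\ell(f(X)+\hat g(X),Y)-\ell(f(X)+z(X),Y).
$$

With the constant $C_0$ of Lemma B.5, define

$$
\operatorname{Cert}=\overline W-\sqrt{\frac{2\widehat V\log(4/\delta)}{n_1}}-\frac{14\log(4/\delta)}{3(n_1-1)}-\frac{C_0L}{n_1}.
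$$

Return $z$ if $\operatorname{Cert}>0$, and null otherwise. The first three terms are the CrossAudit bound at the checkpoint $f+\hat g$. The last pays for the gap between $\hat g$ and $g^*$.

**Theorem 5.1 (Reference certificate).** *Let $0<\delta\le1/10$. For every $P$, with probability at least $1-\delta$, we have $\operatorname{Adv}(z)\ge\operatorname{Cert}$. If $S(P)\ge\Delta$ and $n\Delta\ge CL$, then penalties (2) give*

$$
\operatorname{Cert}\ge c\,\Gamma-C\,\frac Ln
$$

*with probability at least $3/4$. For independent fields on $[q]^k$ with $S(P)\ge\Delta$ and $n\Delta\ge C(L+q)$, penalties (3) give the same bound with $\Gamma^\circ$ and constants depending also on $k$.*

Under the conditions of Theorem 4.1 and above the frontier, the certified margin is of order $\Gamma$. This is within a constant factor of the largest advantage that any learner can guarantee.

### 5.2 What does candidate search add?

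Now let $f$ and $\mathcal V$ be defined on any finite covariate space. Fix $H$ candidates in advance. Candidate $j$ consists of a cross with $K_j$ cells and a target strength $\Delta_j$, which together determine $\Gamma_j$.

**Corollary 5.2 (Search over crosses).** *Run the protocol with penalties (2) at level $\delta/H$ for each candidate, and select the largest positive certificate. This audit is $\delta$-valid. It returns an update with probability at least $3/4$ if, for some $j$, the conditional mean of $h^*$ given cross $j$ has squared norm at least $\Delta_j$ and*

$$
n\Gamma_j\ge C\bigl(d+\log(H/\delta)\bigr).
$$

If $\mathcal V$ contains the main effects of $F$ fields with at least two levels each, then $d\ge F$. Searching all $2^F$ crosses then changes this sample requirement by only a constant factor. An unknown strength can be handled by a dyadic grid in $[1/n,1]$, which adds $O(\log\log n)$ to $\log H$.

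## 6 CONSEQUENCES FOR PAIR CROSSES

### 6.1 Is refuting the reference model as hard as beating it?

A certified advantage refutes the reference model. Refutation alone can be much cheaper.

**Proposition 6.1 (Refutation).** *If $0<\Delta\le1$ and $n\Delta\ge C(\sqrt{Kd}+K^{3/4})$, a test using only $n$ labeled observations distinguishes $S(P)=0$ from $S(P)\ge\Delta$ with both error probabilities at most $1/10$.*

**Corollary 6.2 (Refutation precedes improvement).** *Let $\mathcal X=[q]^2$ with $q\ge C$, let $\mathcal V$ be the main effects, and let $m=0$ and $\Delta\le c$. Suppose that*

$$
C\,\frac{q^{3/2}}\Delta\ \le\ n\ \le\ c\min\Bigl\{\frac{q^{5/3}}{\Delta^{4/3}},\frac{q^{7/4}}{\Delta}\Bigr\}.
$$

*Then the test of Proposition 6.1 has both error probabilities at most $1/10$. Nevertheless, for every learner there is a distribution with $S(P)\ge\Delta$ on which it is strictly worse than the best bounded main-effect repair with probability at least $0.9$.*

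The ratio of the two endpoints is of order $q^{1/6}$ for fixed $\Delta$, and of order $q^{1/4}$ for $\Delta\le q^{-1/4}$.

### 6.2 What are unlabeled data worth?

For a pair cross against the main effects, with fixed $\delta$ and $\Delta\le c$, unlabeled data can lower the label requirement to $\Theta(q^{3/2}/\Delta)$ and no further. Reaching that rate requires $\lambda=O(1)$. Hence order $q^2/\Delta$ covariate observations are necessary and sufficient. For independent fields, unlabeled data change the minimax label requirement by at most a constant factor.

## 7 CONCLUSION

In the bounded logistic setting and parameter range studied here, a cross can guarantee a gain of order $\Gamma$, while estimating the reference repair loses order $d/n$. The cross can be certified against the whole reference class once $\Gamma$ exceeds a multiple of $(d+\log(1/\delta))/n$, and no method does better by more than a constant factor. For dependent pairs, this threshold lies polynomially beyond the sample size at which the interaction can be detected.

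## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A APPENDIX OVERVIEW

Appendix B.1 proves Lemma 2.1. Appendices B.2 and B.3 prove the lower bounds. Appendix B.4 analyzes the audit, and Appendix B.5 proves the remaining statements. Appendix C records the limits of the results.

## B PROOFS

### B.1 Proof of Lemma 2.1

The conditional risk has first derivative $\sigma(u)-\eta$ and second derivative $\sigma'(u)\le1/4$. Taylor's theorem gives the first claim.

Since $g^*$ is optimal over a convex set, $\langle h^*,g-g^*\rangle\le0$ for all $g\in\mathcal G$. This gives the quadratic lower bound.

The update $g^*+4h^*$ has advantage at least $4S(P)-2S(P)$. No update has advantage above $\mathbb E\,\mathrm{kl}(\eta\,\|\,\sigma(f+g^*))$, where $\mathrm{kl}$ is the Bernoulli divergence. The inequality $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$ bounds this by $S(P)/(2\kappa)$. □

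### B.2 Proof of Theorem 4.1

**Two reductions.** It suffices to treat every $\Delta\le1$ and construct distributions with $S(P)\ge c_0\Delta$, for a constant $c_0>0$. Replacing $\Delta$ by $\Delta/c_0$ then proves the theorem for $\Delta\le c_0$.

We will construct a random pair $(\mu,\eta)$, where $\mu$ is a measure on $\mathcal X$ with total mass $|\mu|\ge1/2$. It defines $P$ through $p=\mu/|\mu|$. In the *Poisson experiment with intensities $(n,m)$*, cell $x$ yields a vector $Z_x$ of independent Poisson counts with means

$$
n\mu(x)\eta(x),\qquad n\mu(x)(1-\eta(x)),\qquad m\mu(x).
$$

These count positive, negative and unlabeled observations. Given $(\mu,\eta)$, the cells are independent. The third count is omitted if $m=0$.

When randomly ordered, the observations are i.i.d. from $P$. With intensities $(1000n,1000m)$, Chebyshev's inequality shows that at least $n$ labeled and $m$ unlabeled observations are available except with probability $0.02$. A fixed-sample learner can therefore be simulated outside that event. The factor $1000$ affects only constants, so below $n,m,M,\lambda,\Gamma$ refer to the Poisson intensities.

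**The reference block.** If $d=0$, let $\nu$ be uniform, let $\mathcal X_0$ be any $\lceil K/2\rceil$ cells, and set $g=0$.

Suppose $d\ge1$. The theorem of Kiefer & Wolfowitz (1960) gives a probability measure $\nu$ on $\mathcal X$ and a basis $\phi=(\phi_1,\dots,\phi_d)$ of $\mathcal V$, orthonormal in $L^2(\nu)$, such that $|\phi(x)|^2\le d$ for every $x$. For an ANOVA space we take $\nu$ uniform. This is allowed because such a space is invariant under translations of $\mathbb Z_q^k$, so $|\phi(x)|^2$ is constant and equals its mean $d$.

Let $\mathcal X_0$ consist of the $\lceil K/2\rceil$ cells with the largest values of $\nu(x)|\phi(x)|^2$. The matrix

$$
\Sigma=\sum_{x\in\mathcal X_0}\nu(x)\phi(x)\phi(x)^\top
$$

has eigenvalues in $[0,1]$ and trace at least $d/2$. It follows that $\nu(\mathcal X_0)\ge1/2$. The number $d_1$ of eigenvalues that are at least $1/4$ satisfies $d_1+(d-d_1)/4\ge d/2$, so $d_1\ge d/3$.

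Let $\psi(x)\in\mathbb R^{d_1}$ list the coordinates of $\phi(x)$ along the corresponding orthonormal eigenvectors. Set $g_\theta=\theta^\top\psi$. Then

$$
|\psi(x)|^2\le d,\qquad \sum_{x\in\mathcal X_0}\nu(x)\bigl(g_\theta(x)-g_{\theta'}(x)\bigr)^2\ge\tfrac14|\theta-\theta'|^2.\tag{4}
$$

Let $\Phi$ be the centered Gaussian law on $\mathbb R^{d_1}$ with independent coordinates of variance $1/n$. Draw $\theta$ from $\Phi$ conditioned on $E=\{\|g_\theta\|_\infty\le1\}$, and put $g=g_\theta$. Then $g\in\mathcal G$.

In all cases write $\eta_0=\sigma(f+g)$. On $\mathcal X_0$, set $\mu=\nu$ and $\eta=\eta_0$.

**The interaction block.** The cells of $\mathcal X_1=\mathcal X\setminus\mathcal X_0$ receive independent types, independently of $g$. With probability $\alpha$ a cell is *heavy*, with $\mu(x)=p_1$ and $\xi_x=0$. Otherwise it is *light*, with $\mu(x)=p_0$ and a uniform sign $\xi_x\in\{-1,1\}$. Set $\eta(x)=\eta_0(x)+a\xi_x$. The parameters are as follows.

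| Design | Used when | $p_0$ | $p_1$ | $a$ | $\alpha$ |
|---|---|---|---|---|---|
| Masked | $M<K/\Delta$ | $\Delta/K$ | $1/M$ | $\kappa$ | $\min(M,K)/(2K)$ |
| Flat | $M\ge K/\Delta$ | $1/K$ | $1/K$ | $\kappa\sqrt\Delta$ | $0$ |

For the statement about uniform covariates we use the flat design for every $M$, so that $\mu$ is uniform. In the flat design, $\Gamma$ is always to be read as $\Gamma^\circ$.

Since $|f+g|\le B+1$ and $\sigma'\ge2\kappa$ on $I$, every true logit lies in $I$, and $\eta_0(1-\eta_0)\ge\kappa^2$. Both designs have $p_0a^2=\kappa^2\Delta/K$ and $\mathbb E|\mu|\le2$. In the masked design,

$$
p_0\le p_1\le\frac1n,\qquad \frac{nM^2\Delta^4}{\alpha K^3}=2\Gamma.\tag{5}
$$

**Decomposing the advantage.** Let $v$ be the learner's logit $f+z$, clipped to $I$. Clipping cannot increase risk, because each conditional risk is convex with its minimizer in $I$. Put $w=v-f-g$, so that $|w|\le3B+2$. Since $g\in\mathcal G$, Lemma 2.1 gives

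$$
|\mu|\operatorname{Adv}(z)\le
\underbrace{\sum_{x\in\mathcal X_1}\mu(x)\bigl(a\xi_xw(x)-\kappa w(x)^2\bigr)}_{G_1}
-\underbrace{\kappa\sum_{x\in\mathcal X_0}\nu(x)w(x)^2}_{G_0}.\tag{6}
$$

**Lemma B.1 (Signal outside the reference space).** *If $d+1\le cK$, then with probability at least $0.97$ we have $|\mu|\le200$ and $S(P)\ge c_0\Delta$. This also holds if $g$ is fixed at zero.*

*Proof.* Markov's inequality gives $|\mu|\le200$ with probability at least $0.99$. Since $\alpha\le1/2$ and $K\ge1/c$, Chebyshev's inequality gives at least $K/8$ light cells with probability at least $0.99$.

Condition on $g$ and on such a set of light cells. On these cells,

$$
\sigma^{-1}(\eta(x))-f(x)=o_x+\xi_x\beta_x,\qquad 4a\le\beta_x\le \frac a{2\kappa},
$$

where $o$ and $\beta$ do not depend on the signs. Let $\Pi$ be the Euclidean projection onto the span of $o$ and the restriction of $\mathcal V$ to the light cells. Then

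$$
|\xi\beta|^2\ge2a^2K,\qquad \mathbb E|\Pi(\xi\beta)|^2=\sum_x\beta_x^2\,\Pi_{xx}\le\frac{a^2(d+1)}{4\kappa^2}.
$$

For small $c$, Markov's inequality gives $|\Pi(\xi\beta)|^2\le a^2K$ with probability at least $0.99$. On that event, $o+\xi\beta$ has squared Euclidean distance at least $a^2K$ from the restriction of every member of $\mathcal V$, including $g^*$. Because $\sigma'\ge2\kappa$ on $I$,

$$
S(P)\ge4\kappa^2\,\frac{p_0}{200}\,a^2K=\frac{\kappa^4}{50}\,\Delta.\qquad\square
$$

**Lemma B.2 (Loss on the reference block).** *If $d\ge1$ and $n\ge2d\log(12K/d)$, then $G_0\ge cd/n$ with probability at least $0.99$.*

*Proof.* Šidák's (1967) inequality states that $\Phi(A\cap A')\ge\Phi(A)\Phi(A')$ when $A$ is a symmetric slab and $A'$ is a finite intersection of symmetric slabs. By (4), for each $x$,

$$
\Phi(|g_\theta(x)|>1)\le2e^{-n/(2d)}\le \frac d{6K}.
$$

Hence $\Phi(E)\ge(1-d/(6K))^K\ge e^{-d/3}\ge e^{-d_1}$. Šidák's inequality also shows that conditioning on $E$ makes each $|g_\theta(x)|$ stochastically smaller. Thus $\mathbb E\,g(x)^2\le d/n$.

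Let $\mathbb P$ be the joint law of $\theta$, the types, the data and the learner's output. Define $\mathbb Q$ in the same way, except that the data are generated with $g=0$. Under $\mathbb Q$, the output $v$ is independent of $\theta$. All label probabilities lie in $\sigma(I)$. Taking $\xi_x=0$ on $\mathcal X_0$, we therefore have

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)
=n\,\mathbb E\sum_x\mu(x)\,\mathrm{kl}\bigl(\eta_0(x)+a\xi_x\,\big\|\,\sigma(f(x))+a\xi_x\bigr)
\le Cn\sum_x\mathbb E\mu(x)\,\mathbb E g(x)^2\le Cd .
$$

For a small $\varepsilon>0$, consider the event $A=\{G_0\le\kappa\varepsilon^2d_1/n\}$. For fixed $v$, (4) confines the values of $\theta$ in $A$ to a ball of radius $4\varepsilon\sqrt{d_1/n}$. The density of $\Phi$ is at most $(n/2\pi)^{d_1/2}$, and the unit ball has volume at most $(2\pi e/d_1)^{d_1/2}$. Therefore

$$
\mathbb Q(A)\le e^{d_1}(4\sqrt e\,\varepsilon)^{d_1}\le(18\varepsilon)^{d_1}.
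$$

Data processing for relative entropy gives

$$
\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(A))}\le\frac{Cd+\log2}{d_1\log(1/(18\varepsilon))}.
$$

Since $d_1\ge d/3$, this is at most $0.01$ for a small enough constant $\varepsilon$. □

Now fix $g$ and a cell $x\in\mathcal X_1$. For $i\in\{-1,0,1\}$, let $P_i$ be the law of $Z_x$ with mass $p_0$ and label probability $\eta_0(x)+ia$. Let $P_{\mathrm h}$ be its law with mass $p_1$ and label probability $\eta_0(x)$. Sums of these laws run over count vectors.

**Lemma B.3 (One-cell identity).** *For $i,j\in\{-1,0,1\}$,*

$$
\sum\frac{P_iP_j}{P_{\mathrm h}}=e^{\omega+ij\tau},\qquad
\omega=\frac{M(p_1-p_0)^2}{p_1},\qquad
\tau=\frac{np_0^2a^2}{p_1\,\eta_0(x)(1-\eta_0(x))}.
$$

*In the masked design, $\omega\le1$ and $\tau\le nM\Delta^2/K^2\le1$. In the flat design, $P_{\mathrm h}=P_0$, $\omega=0$ and $\tau\le n\Delta/K$.*

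*Proof.* For scalar Poisson laws with means $y,y'$ in the numerator and $y''$ in the denominator, the sum is $\exp((y-y'')(y'-y'')/y'')$. Multiply over the three counts. The terms linear in $a$ cancel between positive and negative labels, which leaves the stated exponent. The bounds follow by substitution. □

**Lemma B.4 (Gain on the interaction block).** *With probability at least $0.98$, we have $G_1\le C(\Gamma+1/n)$.*

*Proof.* In the flat design with $n\Delta>K$, maximizing each summand gives $G_1\le Kp_0a^2/(4\kappa)\le\Delta=\Gamma$. In all remaining cases $n\Delta\le K$.

Condition on $\mathcal F$, the sigma-field generated by $g$, the data and the learner's randomness. Then $w$ is fixed. The types remain independent, and the posterior of the type of $x$ depends only on $g$ and $Z_x$. Define

$$
\bar\mu_x=\mathbb E[\mu(x)\mid\mathcal F],\qquad
\bar s_x=\mathbb E[\mu(x)a\xi_x\mid\mathcal F],\qquad
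J=\sum_{x\in\mathcal X_1}\frac{\bar s_x^2}{\bar\mu_x},\qquad
\Omega=\sum_{x\in\mathcal X_1}\bar\mu_xw(x)^2 .
$$

By Cauchy–Schwarz, $\mathbb E[G_1\mid\mathcal F]\le\sqrt{J\Omega}-\kappa\Omega$.

We also have $\operatorname{Var}(G_1\mid\mathcal F)\le C\Omega/n$. In the masked design, this follows from $\mu(x)\le1/n$ on $\mathcal X_1$ and the bound on $|w|$. In the flat design only the signs are random, so the variance is at most $p_0a^2\Omega\le\Omega/n$.

Chebyshev's inequality, followed by maximization over $\Omega$, shows that with probability at least $0.99$,

$$
G_1\le\sqrt{J\Omega}+10\sqrt{C\Omega/n}-\kappa\Omega\le C'(J+1/n).
$$

By Markov's inequality, it remains to prove that $\mathbb E[J\mid g]\le C\Gamma$.

*Masked design.* Let $P_{\rm mix}$ be the law of $Z_x$ given $g$. Bayes' rule gives

$$
\bar s_x=\frac{(1-\alpha)\,p_0a\,(P_1-P_{-1})}{2P_{\rm mix}},\qquad \bar\mu_x\ge\frac{\alpha p_1P_{\mathrm h}}{P_{\rm mix}},
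$$

with all laws evaluated at $Z_x$. By Lemma B.3,

$$
\mathbb E\Bigl[\frac{\bar s_x^2}{\bar\mu_x}\Bigm| g\Bigr]
\le\frac{p_0^2a^2}{4\alpha p_1}\sum\frac{(P_1-P_{-1})^2}{P_{\mathrm h}}
=\frac{p_0^2a^2}{\alpha p_1}\,e^\omega\sinh\tau
\le C\,\frac{nM^2\Delta^4}{\alpha K^4}.
$$

Summing over cells and using (5) gives the claim.

*Flat design.* Here $\bar\mu_x=p_0$, and

$$
\mathbb E\Bigl[\frac{\bar s_x^2}{\bar\mu_x}\Bigm| g\Bigr]
=p_0a^2\sum\frac{(P_1-P_{-1})^2}{2(P_1+P_{-1})}
\le p_0a^2\sum\bigl(\sqrt{P_1}-\sqrt{P_{-1}}\bigr)^2
\le4p_0a^2(e^\tau-1).
$$

The last step uses the triangle inequality and $\sum(\sqrt{P_{\pm1}}-\sqrt{P_0})^2\le\chi^2(P_{\pm1}\|P_0)=e^\tau-1$. Since $\tau\le n\Delta/K\le1$, the sum over cells is at most $Cn\Delta^2/K=C\Gamma$. □

*Proof of Theorem 4.1.* The simulation succeeds and the conclusions of Lemmas B.1, B.2 and B.4 all hold with probability at least $0.92$. Lemma B.2 is not needed if $d=0$. On this event $S(P)\ge c_0\Delta$ and $1/2\le|\mu|\le200$, so (6) gives

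$$
\operatorname{Adv}(z)\le C(\Gamma+1/n)-cd/n .
$$

The probability $0.92$ is an average over the random distribution $P$. Hence some fixed $P$ with $S(P)\ge c_0\Delta$ makes the bound hold with probability at least $0.9$. □

### B.3 Proof of Theorem 3.1, part 2

Suppose that a $\delta$-valid audit discovers at strength $\Delta$. For independent fields, use uniform covariates and $\Gamma^\circ$ throughout. Choose constants $d_0\ge1$ and $\varepsilon>0$ such that the bound of Theorem 4.1 is negative whenever $d\ge d_0$ and $n\Gamma\le\varepsilon d$.

*Case 1: $d\ge\max\{d_0,\log(1/\delta)\}$.* Then $n\Gamma\le2cd$. If $n<n_0:=\lceil2d\log(12K/d)\rceil$, give the audit $n_0$ labeled observations and let it ignore the extra ones. At that sample size,

$$
n_0\Gamma\le \frac{n_0^2}K\le9d\cdot\frac dK\log^2\frac{12K}d .
$$

In either situation, $n\Gamma\le\varepsilon d$ once $c$ is small enough.

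View the audit as a learner that outputs zero in place of null. Theorem 4.1 gives a distribution with $S(P)\ge\Delta$ on which its advantage is negative with probability at least $0.9$. The audit then returns an update with negative advantage with probability at least $0.65>\delta$, a contradiction.

*Case 2: $d<\max\{d_0,\log(1/\delta)\}$.* Then $L\le(1+d_0)\log(1/\delta)$. Apply both reductions of Appendix B.2, returning null if the simulation runs out of data. They multiply $n\Gamma$ by at most a constant. For small $c$ we still have $n\Gamma<K$, which forces $n\Delta<K$.

Let $\mathbb Q_1$ be the marginal law of the Poisson data under the construction with $g=0$. Let $\mathbb Q_0$ be the law with the same random masses and every $\xi_x=0$. Both are products over cells, and they agree on $\mathcal X_0$. With $\bar P=(P_1+P_{-1})/2$, Lemma B.3 gives

$$
\sum\frac{(\bar P-P_0)^2}{P_{\mathrm h}}=e^\omega(\cosh\tau-1)\le C\tau^2 .
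$$

The one-cell $\chi^2$-divergence is therefore at most $C\tau^2$ in the flat design. In the masked design it is at most $C\tau^2/\alpha$, because the one-cell law under $\mathbb Q_0$ is at least $\alpha P_{\mathrm h}$. By the bounds on $\tau$ and (5), both designs satisfy

$$
1+\chi^2(\mathbb Q_1\|\mathbb Q_0)\le e^{Cn\Gamma}\le\delta^{-1/2}
$$

for small $c$.

Let $A$ be the event that the audit returns an update. Under every distribution in the mixture $\mathbb Q_0$, the checkpoint is Bayes optimal and no update has positive advantage. Validity gives $\mathbb Q_0(A)\le\delta$. By Cauchy–Schwarz,

$$
\mathbb Q_1(A)\le\sqrt{\delta\cdot\delta^{-1/2}}=\delta^{1/4}<0.57 .
$$

Discovery and Lemma B.1 give $\mathbb Q_1(A)\ge0.75-0.03-0.02=0.7$, a contradiction. □

### B.4 Proofs of Theorem 5.1 and Theorem 3.1, part 1

Write $h=\eta-\sigma(f+\hat g)$ for the conditional mean of the score.

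**Lemma B.5 (Reference fit).** *There is $C_0=C_0(B)$ such that, with probability at least $1-\delta/2$,*

$$
R(f+\hat g)-R(f+g^*)\le \frac{C_0L}{n_1}\qquad\text{and}\qquad\|h-h^*\|^2\le \frac{CL}{n}.
$$

*Proof.* We use Corollary 5.3 of Bartlett et al. (2005). It concerns a uniformly bounded class and a Lipschitz loss for which the squared $L^2$ distance to the risk minimizer is at most a constant times the excess risk. Suppose that, for every $r>0$, the functions within squared distance $r$ of the minimizer have expected Rademacher average at most $\sqrt{rd/n_1}$. The corollary then bounds the excess risk of empirical risk minimization by $C(d+t)/n_1$ with probability at least $1-e^{-t}$. Here $C$ depends only on the constants in the hypotheses.

Lemma 2.1 supplies the distance condition. For the Rademacher bound, take an $L^2(p)$-orthonormal basis $e_1,e_2,\dots$ of $\mathcal V$ modulo null functions. It has at most $d$ elements. By Cauchy–Schwarz, the expected average is at most

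$$
\sqrt r\,\Bigl(\sum_j\mathbb E\Bigl(\frac1{n_1}\sum_i\epsilon_ie_j(X_i)\Bigr)^2\Bigr)^{1/2}\le\sqrt{\frac{rd}{n_1}} .
$$

Taking $t=\log(2/\delta)$ proves the first claim. The second follows from $\|h-h^*\|\le\|\hat g-g^*\|/4$ and Lemma 2.1. □

From now on, condition on $D_1$. We analyze the Poisson subsamples as if the data never ran out. By Chebyshev's inequality, this changes probabilities by at most $4/n_1$, which is below $0.01$ when $n\ge C$. Define

$$
b_x=\frac{n_2p(x)}{n_2p(x)+r_x},\qquad
\mathcal E=\sum_xp(x)h(x)^2b_x,\qquad
\mathcal N=\frac1{n_2}\sum_xb_x^2,\qquad
T=\frac1{n_1}\sum_{i\in D_4}s_iu(X_i).
$$

The quantities $\mathcal E$ and $\mathcal N$ are the exposed signal and the fitted noise. Cells with $p(x)=0$ are omitted.

**Lemma B.6 (Exposure and noise).** *Conditional on any penalties $r_x\ge1$,*

$$
\frac{\mathcal E}2\le\mathbb ET\le\mathcal E,\qquad \mathbb E\|u\|^2\le\mathcal E+8\mathcal N,\qquad \operatorname{Var}T\le\frac{9(\mathcal E+\mathcal N)}{n_2}.
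$$

*Proof.* Fix a cell and drop its index. Put $y=n_2p$ and $\varphi(N)=N/(N+r)$, where $N\sim\mathrm{Poisson}(y)$. Given $N$, the entry $u$ has mean $h\varphi(N)$ and variance at most $N/(N+r)^2$. Two applications of Jensen's inequality give

$$
b\ge\mathbb E\varphi(N)=y\,\mathbb E\frac1{N+1+r}\ge\frac y{y+1+r}\ge\frac b2 .
$$

Let $\zeta=\mathbb E[N/(N+r)^2]=y\,\mathbb E(N+1+r)^{-2}$. Since $\mathbb E[1/((N+1)(N+2))]\le y^{-2}$,

$$
\zeta\le y\min\{r^{-2},y^{-2}\}\le \frac{4y}{(y+r)^2}.
$$

The Poisson Poincaré inequality (Klaassen, 1985) states that $\operatorname{Var}\varphi(N)\le y\,\mathbb E(\varphi(N+1)-\varphi(N))^2$. The right side is at most $\zeta$, because $0\le\varphi(N+1)-\varphi(N)\le1/(N+1+r)$. Hence

$$
p\operatorname{Var}u\le2p\zeta\le 8b^2/n_2 .
$$

Summing over the independent cells gives the first two claims and $\operatorname{Var}\langle h,u\rangle\le8\mathcal E/n_2$. Given $u$, the statistic $T$ has mean $\langle h,u\rangle$ and variance at most $\|u\|^2/n_1$. This proves the third claim. □

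**Lemma B.7 (Choice of penalties).** *Suppose $\|h\|^2\ge\Delta/4$. With probability at least $0.97$, penalties (2) give $\mathcal E\ge c_1\Gamma$ and $\mathcal N\le C_1\Gamma$, for absolute constants $c_1,C_1>0$. For independent fields with $n_1\Delta\ge16kq$, penalties (3) give the same bounds with $\Gamma^\circ$ and constants depending on $k$.*

*Proof.* In this proof, $\lambda$ means $\lambda(M_1)$ for (2) and $1$ for (3), and $\Gamma$ means $\Gamma^\circ$ for (3). Note that $\lambda(M_1)=K\min(M_1,K)/(M_1\Delta)^2$, which is within a constant factor of $\lambda(M)$.

*Exposure.* Call a cell regular if $p(x)\ge\Delta/(16K)$. For (3), require also that each of its levels have marginal probability at least $1/n_1$. The other cells have total mass at most $\Delta/8$. Since $|h|\le1$, the regular cells carry at least $\Delta/8$ of the sum $\sum_xp(x)h(x)^2$.

For a regular cell, $\mathbb Er_x\le17\lambda Kp(x)/\Delta$ under (2), and $\mathbb Er_x\le(16+2^k)Kp(x)/\Delta$ under (3). By Markov's inequality, each regular cell satisfies

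$$
b_x\ge c\min\Bigl\{1,\frac{n\Delta}{\lambda K}\Bigr\}
$$

with probability at least $0.99$. By Markov's inequality again, with probability at least $0.98$ the failing cells carry at most half of the regular cells' contribution to $\sum_xp(x)h(x)^2$. On this event $\mathcal E\ge c_1\Gamma$.

*Noise.* We have $\mathcal N\le n_2\sum_xp(x)^2/r_x^2$. If $U$ is Poisson or binomial with mean $y>0$, then

$$
\mathbb E(1+U)^{-2}\le 2\,\mathbb E\frac1{(U+1)(U+2)}\le \frac2{y^2}.
$$

The left side is also at most $1$, so $y^2\,\mathbb E(1+U)^{-2}\le2\min(y,1)$. Under (2), this yields

$$
\mathbb E\mathcal N\le\frac{2n_2}{\lambda^2M_1^2}\sum_x\min\{M_1p(x),1\}\le\frac{2n_2\min(M_1,K)}{\lambda^2M_1^2}=\frac{2n_2\Delta^2}{\lambda K}.
$$

Under (3), independence of the fields gives $\mathbb E(p(x)/\hat p(x))^2\le2^k$, so $\mathbb E\mathcal N\le2^kn_2\Delta^2/K$.

If $n\Delta\le\lambda K$, Markov's inequality gives $\mathcal N\le C_1\Gamma$ with probability at least $0.99$. Otherwise $\mathcal N\le K/n_2\le C\Delta\le C_1\Gamma$ deterministically. □

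*Proof of Theorem 5.1.* For validity, note that $|W|\le\gamma|u(X)|\le1$. The empirical Bernstein inequality (Maurer & Pontil, 2009), applied to variables in $[-1,1]$, shows that the first three terms of $\operatorname{Cert}$ are at most $R(f+\hat g)-R(f+z)$ with probability at least $1-\delta/2$. Combining this with Lemma B.5 gives $\operatorname{Adv}(z)\ge\operatorname{Cert}$ with probability at least $1-\delta$.

For power, let bars denote means over $D_4$. Since $\widehat V\le2\,\overline{W^2}$, the square-root term is at most $\overline{W^2}+\log(4/\delta)/n_1$. Lemma 2.1 gives $W\ge\gamma su-\gamma^2u^2/8$. Therefore

$$
\operatorname{Cert}\ge\gamma T-2\gamma^2\,\overline{u^2}-CL/n .
$$

By Lemma B.6 and the inequalities of Chebyshev and Markov, with probability at least $0.98$,

$$
T\ge\frac{\mathcal E}2-30\sqrt{\frac{\mathcal E+\mathcal N}{n_2}},\qquad \overline{u^2}\le800(\mathcal E+\mathcal N).
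$$

Since $30\gamma\sqrt{(\mathcal E+\mathcal N)/n_2}\le\gamma^2(\mathcal E+\mathcal N)+225/n_2$, we obtain

$$
\operatorname{Cert}\ge\frac{\gamma\mathcal E}2-1601\gamma^2(\mathcal E+\mathcal N)-\frac{CL}n .
$$

When $n\Delta\ge CL$, the event of Lemma B.5 implies $\|h-h^*\|^2\le\Delta/4$, and hence $\|h\|^2\ge\Delta/4$. Lemma B.7 then gives $\mathcal E\ge c_1\Gamma$ and $\mathcal N\le(C_1/c_1)\mathcal E$. Set

$$
\gamma=\frac1{6404\,(1+C_1/c_1)} .
$$

Then $\operatorname{Cert}\ge\gamma c_1\Gamma/4-CL/n$. The total failure probability is at most $0.05+0.01+0.03+0.02<1/4$. The argument for (3) is identical. □

*Proof of Theorem 3.1, part 1.* The condition $n\Gamma\ge CL$ implies $n\Delta\ge CL$. For independent fields, $n\Gamma^\circ\ge CL$ also implies $n\Delta\ge\sqrt{CK}\ge\sqrt C\,q$, since $k\ge2$. For large $C$, Theorem 5.1 applies and its lower bound on the certificate is positive. □

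### B.5 Proofs of the remaining statements

*Proof of Corollary 3.2.* Let $m=0$. If $n\Delta<K$, substitution gives

$$
n\Gamma=\max\Bigl\{\frac{n^3\Delta^4}{K^2},\frac{n^4\Delta^4}{K^3}\Bigr\}.\tag{7}
$$

If $n\Delta\ge K$, then $n\Gamma\ge K\ge CL$ for small $c$. Solving $n\Gamma\asymp L$ in (7) and applying Theorem 3.1 gives the first rate. In the other two settings the relevant quantity is $\min\{n\Delta,n^2\Delta^2/K\}$, which gives the second rate. □

*Proof of Corollary 5.2.* A union bound gives validity. For power, consider the stated candidate, and replace $h$ and $h^*$ by their conditional means given its cross. Conditional expectation is an $L^2$ contraction, so Lemma B.5 still holds. Lemmas B.6 and B.7 use only that the scores lie in $[-1,1]$ and have cell means $h$. The proof of Theorem 5.1 therefore applies at level $\delta/H$. □

*Proof of Proposition 6.1.* Compute $T$ with every $r_x=1$, so that $\mathcal N\le K/n_2$. Apply Lemma B.5 with $\delta=1/10$, and Lemma B.6 with Chebyshev's inequality. Allowing for the Poisson subsampling, with probability at least $0.9$,

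$$
\|h-h^*\|^2\le\frac{C(d+1)}n,\qquad
\frac{\mathcal E}4-\frac{C\sqrt K}n\le T\le2\mathcal E+\frac{C\sqrt K}n .
$$

If $S(P)=0$, then $\mathcal E\le\|h\|^2\le C(d+1)/n$. Hence $T\le C_2(d+\sqrt K)/n$ for a constant $C_2$. Reject when $T$ exceeds this threshold.

If $S(P)\ge\Delta$, the sample-size assumption and $d\le K$ give $\|h\|^2\ge\Delta/4$. Restricting to cells with $p(x)\ge\Delta/(16K)$ gives

$$
n\mathcal E\ge c\min\{n\Delta,\ n^2\Delta^2/K\}.
$$

If $n\Delta\ge C(\sqrt{Kd}+K^{3/4})$ with $C\ge1$, both entries of this minimum are at least $C(d+\sqrt K)$. For large $C$, the test rejects. □

*Proof of Corollary 6.2.* Here $K=q^2$ and $d=2q-1$. The lower limit on $n$ implies the hypothesis of Proposition 6.1, and also $n\ge2d\log(12K/d)$. The upper limit implies $n\Delta<K$. By (7), it also makes $n\Gamma/d$ as small as desired when $c$ is small. For large $q$, the bound of Theorem 4.1 is therefore negative. □

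## C SCOPE AND LIMITATIONS

**Worst-case rates.** The lower bounds use unstructured interactions. Sparse or low-rank interactions may be much easier. The results do not identify the cause of any particular empirical failure to certify a cross.

**Comparator.** Advantage is measured against the population-optimal reference repair. Improving on one fitted main-effect repair is a weaker goal, covered by taking that fit as the checkpoint and $d=0$.

**Boundedness and constants.** The certificate compares against repairs bounded by $B$, at a checkpoint bounded by $B$. Its constants depend on $B$ and have not been tuned for practical use. Power is fixed at $3/4$, and the observations must be i.i.d.

**Refutation.** Proposition 6.1 is an upper bound, which suffices for the separation in Corollary 6.2. We do not claim that it is the optimal testing rate, so the true gap may be larger.
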